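# THE PRICE OF CERTIFICATION IN TABULAR ONLINE DISCOUNTED REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The certified hitting cost $H_\theta(s)$ measures how long it can take to reach $s$ under a policy that plays the optimal action with probability at least $\theta$. It is known to control single-trajectory learning at one small level $\theta$, at which the uniformly random policy is already certified. We ask what it costs to compete with larger levels, where $H_\theta$ can be exponentially smaller. For $S$ states, two actions, a fixed discount factor and $\max_sH_\theta(s)\le H$ with $H\ge40S^8$, the minimax sample complexity is
$$\widetilde\Theta\Big(H\Big[\min\{S,(1-\theta)^{-1}\}\,\varepsilon^{-2}+S\,(2\theta-1)_+\Big]\Big)\qquad\text{for every }\theta\in(0,1].$$
For any fixed number $A$ of actions, the overhead over $H$ jumps from polylogarithmic to linear in $S$ exactly at $\theta=1/A$. One algorithm attains these bounds without knowing $\theta$, in a gap-dependent form. Its main ingredient is a sparsification theorem for Markov chains. A bias of strength $t$ at every state can be replaced by control at a *random* $\widetilde O(t)$ fraction of the states, and no state loses more than a small fraction of its stationary mass.

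## 1 INTRODUCTION

Anonymous (2027) bounds the cost of learning a discounted MDP from one trajectory by the certified hitting cost $H_\theta$. In that work, $\theta$ is the mass that mirror descent provably leaves on optimal actions, and it never exceeds $1/A$. The benchmark is therefore never smaller than the hitting time of a blind random walk.

The definition makes sense at every level, and the level matters. Take a corridor of $10^4$ states whose last state leads back to the first. The optimal action advances with probability $0.99$ and otherwise stays, and the other action steps back. At $\theta=0.5$ the cost exceeds $e^{100}$. At $\theta=0.51$ it is of order $10^6$. We therefore treat the level as a property of the benchmark and ask: *for a given $\theta$, by what factor must the best learner exceed $H_\theta$?*

The answer has two transitions. Above $\theta=1/A$ a start-up cost appears, as if only $S(A\theta-1)$ of the states had to be learned. Near $\theta=1$ the cost of accuracy grows, because certified policies stop testing other actions.

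**Obstacles.** *(i) Fewer decisions than states.* Just above $1/A$ the learner cannot afford one failed attempt per state, although the advantage of a certified policy may be spread over all states. *(ii) Linear start-up.* Contracting the MDP to a few states makes its transitions dense, and existing collection bounds are then quadratic in the number of remaining states. *(iii) Untracked states.* Every unresolved state needs samples, including those removed by the contraction. *(iv) A lock that tolerates errors.* In a hard instance, policies that err almost half of the time must visit every state quickly, while the learner must fail many times.

**Contributions.** We resolve (i) by sparsifying control, (ii) by planning on random halves of the data, (iii) by tracking a random sample of the states, and (iv) by a lock whose stages aggregate many actions. The results are as follows.

- Theorem 3.1: weak control everywhere can be replaced by control on a sparse set that is drawn without looking at the chain.
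- Theorem 3.3: one algorithm competes with $H_\theta$ at every level. For $\theta\le1/A$ it also improves the prefactor of Anonymous (2027) and removes its baseline term.
- Theorem 4.4 and Corollary 4.5: the bound is tight for two actions at every level, and the threshold is $1/A$ for every fixed $A$.

**Scope.** For $A\ge3$ and $\theta\downarrow1/A$, the upper and lower bounds have different powers of $A\theta-1$. The lower bounds assume $H\ge40S^8$. The algorithm is model-based, and we have not optimized the logarithms or the dependence on the discount factor.

## 2 RELATED WORK AND PRELIMINARIES

**Learning from one trajectory.** Ju & Lan (2025) and Anonymous (2027) analyze mirror descent through the mass it keeps on optimal actions. The latter asks when the resulting exponential dependence on path length can be removed. Peng (2026) gives hitting-time bounds for Q-learning under a fixed behavior policy.

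Directed exploration has a start-up cost governed by the diameter $D$. It is $\widetilde O(D^{3/2}S^2A)$ in Tarbouriech et al. (2021). Wang (2026) improves this to $\widetilde O(D\sum_{s,a}\min\{d_{s,a},D\})$, where $d_{s,a}$ is the support size of a transition. Both pay at least $D$ for every pair. We measure collection time by flows, as Al Marjani et al. (2023) and Wang do, and we charge unfinished quotas through a harmonic sum, as Wang does. To our knowledge, no earlier result identifies the range between blind exploration and paying for every pair.

Table 1: The two guarantees in terms of $H_\theta$. Logarithms are omitted, $q\le1/2$ is the entropic index of the earlier paper, and $\kappa_\theta,\beta_\theta$ are defined in (1).

| | Anonymous (2027) | This paper |
|---|---|---|
| Level | one $\theta\le1/A$ | every $\theta\in(0,1]$ |
| Factor on $\mathcal I_\infty$ | $A^{2-q}(1-\gamma)^{-5}$ | $A\kappa_\theta(1-\gamma)^{-4}$ |
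| Additive term | $A^{1-q}(1-\gamma)^{-7}\varepsilon^{-2}$ | $AS\beta_\theta\max_sH_\theta(s)$ |
| Matching lower bound | one family | minimax at every level, for $A=2$ |

**Biased walks.** Azar et al. (1996) and Bukh & Dubroff (2026) study a controller who steers at random *times*. Theorem 3.1 trades such steering for steering at random *states*. Entrywise perturbation bounds (O'Cinneide, 1993) show that a relative bias $t=O(1/S)$ has little effect, but they lose a factor $e^{O(St)}$ in general.

**Borrowed ideas.** Our collector combines the leave-one-out device of Agarwal et al. (2020) with the count profiles of Zhang et al. (2024). Selecting at random between two copies of the data appears in Steinke & Zakynthinou (2020). Reusing a holdout whose tests rarely fail is due to Dwork et al. (2015) and Blum & Hardt (2015). Our sentinels form an $\varepsilon$-net (Haussler & Welzl, 1987). The entropy budget behind Theorem 3.1 resembles the pinning argument of Raghavendra & Tan (2012). Fixing the action at resolved states follows Anonymous (2027).

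**Model.** The MDP has state space $\mathcal S$ and action space $\mathcal A$, of sizes $S,A\ge2$, and discount factor $\gamma\in[0,1)$. Observed costs $C_t\in[0,1]$ have conditional mean $c(s_t,a_t)$. The learner sees one trajectory from an arbitrary initial state. A policy is $\varepsilon$-optimal if $V^\pi\le V^*+\varepsilon$ at every state.

**Assumption 2.1.** Some deterministic optimal policy $\pi^*$, with actions $a^*(s)$, induces an irreducible chain.

We recall the objects of Anonymous (2027). Let $\Pi_\theta$ be the set of stationary policies with $\pi(a^*(s)|s)\ge\theta$ for all $s$, and let $\tau_s$ be the hitting time of $s$. With $\Delta(s):=\min_{a\ne a^*(s)}Q^*(s,a)-V^*(s)$, define
$$H_\theta(s):=\inf_{\ell\ge1}\frac{\ell}{\inf_{\pi\in\Pi_\theta,\,x}\Pr^\pi_x(\tau_s\le\ell)},\qquad \mathcal I_\infty(H_\theta;\varepsilon):=\max_s\frac{H_\theta(s)}{\max\{\varepsilon,\Delta(s)\}^2}.$$
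We use two facts from that paper (its Proposition 3.2 and Lemma D.1).

- **(F1)** With $D_\theta(s):=\sup_{\pi\in\Pi_\theta,x}\mathbb E^\pi_x\tau_s$, we have $\max\{1,D_\theta(s)\}\le H_\theta(s)\le4D_\theta(s)+2<\infty$.
- **(F2)** If $\Delta(s)>0$, every $\varepsilon$-optimal stationary policy has $\pi(a^*(s)|s)\ge1-\varepsilon/\Delta(s)$.

Write $\bar H_\theta:=\max_sH_\theta(s)$ and
$$\kappa_\theta:=\min\{S,(1-\theta)^{-1}\},\qquad\beta_\theta:=\min\{1,(A\theta-1)_+\}.\tag{1}$$

## 3 MAIN RESULTS

### 3.1 Control sparsification

**Theorem 3.1 (Control sparsification).** *Let $P_0,P_1$ be stochastic matrices on $S\ge2$ states, with $P_0$ irreducible and $P_1\le\Gamma P_0$ entrywise. For $t\in[0,1)$, let $\nu$ be the stationary distribution of $P_t:=(1-t)P_0+tP_1$. Fix $\alpha,\delta\in(0,1)$, and let $R$ contain each state independently with probability*
$$p\ge\min\{1,\;256\,\alpha^{-3}\,\Gamma t\,\ln S\,\ln(S/\delta)\}.$$
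*With probability at least $1-\delta$ there are weights $t_x\in[0,1]$, vanishing outside $R$, such that the matrix with rows $(1-t_x)P_0(x,\cdot)+t_xP_1(x,\cdot)$ has a stationary distribution $\nu'$ with*
$$\nu'(s)\ge(1-\alpha)\,\nu(s)\qquad\text{for every state }s.$$

The theorem needs no reversibility, no mixing bound and no lower bound on $\nu$. A learner can draw $R$ before seeing any data.

### 3.2 Collection in a sparse system

A *sparse system* consists of a base policy $\pi_0$, a set of states called *nodes*, a distinguished node $x_0$, and at most $M$ *options*. An option is an action distribution attached to a node, and every node has at least one. An *admissible* policy chooses options at nodes and follows $\pi_0$ elsewhere. An *admissible flow* $\mu$ is an invariant occupation distribution of a stationary admissible policy, and $\mu(i)$ is the frequency of option $i$ per time step. Admissible flows form a convex set.

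**Proposition 3.2 (Collection).** *There are an absolute constant $C_0$ and a procedure* Collect *with the following properties. Its input is a sparse system, a set of target options, and integers $m\ge1$ and $B\ge M$. It acts admissibly and halts within $T:=B\lceil C_0\ln2B\rceil^7$ steps. Some stretches of its trajectory, called pilots, start at $x_0$ and have independent geometric lengths of mean $3B/M$. Suppose that*

- *(H1) for every state $x$ and node $y$, some admissible policy has $\mathbb E_x\tau_y\le B/M$;*
- *(H2) some admissible flow has $\mu(i)\ge m/B$ for every target $i$.*

*Then, with probability at least $0.9$, completed pilots play every target at least $m$ times.*

### 3.3 The algorithm

Let $u_j:=2^{-j}/(1-\gamma)$, and let $J$ be the first index with $2u_J\le(1-\gamma)\varepsilon$. Put
$$m_j:=\lceil(1-\gamma)^{-4}u_j^{-2}\ln(4SA(J+1)/\delta)\rceil.$$

Each phase has a set $\mathcal U$ of unresolved states, a fixed $x_0\in\mathcal U$ and a demand $m$. The base policy is uniform on $\mathcal U$ and plays a stored action elsewhere. Let $F$ be the current set of states in $\mathcal U$ at which some action has been played fewer than $m$ times during the phase. Given a budget $B$, we call Collect in two ways.

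**Full run.** The nodes are $\mathcal U$. Every pair in $\mathcal U\times\mathcal A$ is both an option and a target. The demand is $m$, and $M:=SA$.

**Sparse run at density $p$.** Put each state of $\mathcal U$ in $R$ independently with probability $p$. Draw
$$d:=\lceil(A|R|+1)\log_2(T+1)\rceil+7$$
independent uniform *sentinels* from $F\setminus R$. The nodes are $R$, $x_0$ and the sentinels. A node in $R$ has the $A$ actions as options, and every other node has the single option $\pi_0$. The targets are the options of the sentinels. The demand is $8Am$, and $M:=A|R|+1+d$.

A run is skipped if $B<M$. A sparse run is also skipped if $F\setminus R$ is empty.

**Algorithm 1.** Start with $\mathcal U=\mathcal S$. For $j=0,\dots,J$, while $\mathcal U\ne\varnothing$:

1. Set $m:=m_j+1$. For $B=1,2,4,\dots$, make $\lceil5\ln(2S(J+1)/\delta)\rceil$ full runs, and equally many sparse runs at each density $2^{-1},\dots,2^{-\lceil\log_2S\rceil}$. Stop after the first run that leaves $F$ empty.
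2. Each play of $(s,a)\in\mathcal U\times\mathcal A$ starts a segment that returns to $\mathcal U$ after $\ell\ge1$ steps, at a state $s'$. Averaging over the first $m_j$ segments of each pair in this phase, solve
$$\hat Q(s,a)=\operatorname{avg}\Big[\sum_{t<\ell}\gamma^tC_t+\gamma^\ell\min_{a'}\hat Q(s',a')\Big].$$
3. Store a minimizer of $\hat Q(s,\cdot)$ at each $s\in\mathcal U$. Remove $s$ from $\mathcal U$ if this action beats all others by more than $2u_j$.

Return the stored actions.

### 3.4 Sample complexity bound

**Theorem 3.3 (Competing with every level).** *Let $\varepsilon,\delta\in(0,1)$ and let Assumption 2.1 hold. For every $\theta\in(0,1]$, with probability at least $1-\delta$, Algorithm 1 returns an $\varepsilon$-optimal policy after at most*
$$\widetilde O\bigg(\frac{A\,\kappa_\theta}{(1-\gamma)^4}\,\mathcal I_\infty\big(H_\theta;(1-\gamma)\varepsilon\big)\;+\;A\,S\,\beta_\theta\,\bar H_\theta\bigg)$$
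*transitions. The hidden factor is polylogarithmic in $S,A,\bar H_\theta,1/\varepsilon,1/\delta$ and $1/(1-\gamma)$.*

**Reading the bound.** The algorithm does not use $\theta$, so the bound holds at the best level for each instance. For $\theta\le1/A$ we have $\kappa_\theta\le2$ and $\beta_\theta=0$. Raising the level to $1/A+x$ costs an additive $\widetilde O(A^2Sx)$ hitting times, and this cost does not multiply $\varepsilon^{-2}$.

## 4 SHARPNESS AT EVERY LEVEL

In this section $\gamma\in[3/4,1)$, $\varepsilon\le1/32$, $S\ge8$, $H\ge40S^8$ and $L:=H/40$. Consider the MDPs with at most $S$ states and $A$ actions that have a $\pi^*$ with $\bar H_\theta\le H$. Let $\mathsf T$ be the least number of transitions with which some algorithm outputs an $\varepsilon$-optimal stationary policy, with probability at least $2/3$, on each of them. The algorithm may know all these parameters.

### 4.1 Two families

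Both families have deterministic costs. They start at a waiting state $o$, which is left with probability $1/L$ per step under every action.

**Example 4.1 (Error-correcting lock).** Let $\theta>1/A$ and $n:=\lceil6\ln S/\beta_\theta\rceil$. The states of a *stage* are the ways $w$ of dividing $An$ tokens among $A$ piles. There are $g\le(An+1)^{A-1}$ of them. Suppose $N:=\lfloor(S-2)/g\rfloor\ge1$. The lock consists of $o$, then $N$ stages, then a final state $x$ that leads to $o$.

Each stage has a hidden label in $[A]$ and is entered at a uniform state. Under action $a$, one of three things happens.

- With probability $S^{-7}$ the stage is exited. If the first largest pile has the index of the label, the chain goes to $o$. Otherwise it advances.
- With probability $S^{-6}$ the stage is reshuffled to a uniform state.
- Otherwise a token moves from pile $a$, if that pile is nonempty, to a uniformly chosen other pile.

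At $x$, one hidden action in $\{1,2\}$ costs $0$ and the others cost $1$. All other costs vanish. The optimal policy $\pi^*$ plays the label in each stage and the free action at $x$.

Ties are allowed in the definition of $\pi^*$. They can be removed here by charging the other zero-cost actions a Bernoulli cost of arbitrarily small mean.

**Example 4.2 (Fragile cluster).** Let $k:=\min\{S-3,\lfloor\kappa_\theta\rfloor\}$ and $\zeta:=8\varepsilon$. On leaving $o$, the chain enters a uniform state among $x_1,\dots,x_k$. Two further states $y^+,y^-$ cost $0$ and $1$ and lead to $o$. All other costs are $1/2$.

At each $x_i$, action $1$ moves to a uniform cluster state with probability $1-1/k$, and otherwise to $y^+$ or $y^-$ with equal probability. Every other action moves to $y^\pm$ with probability $1/2\mp\zeta$. This is the null instance. In the alternative $(x,a)$, where $a\ne1$, the sign of $\zeta$ is reversed at that pair.

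**Lemma 4.3.** *All instances of both families satisfy Assumption 2.1 and $\bar H_\theta\le H$.*

### 4.2 Matching lower bounds

**Theorem 4.4.** *For an absolute constant $c>0$ and every $\theta\in(0,1]$,*
$$\mathsf T\ge c\,H\bigg[\frac{A\kappa_\theta}{\varepsilon^2}+\frac SA\Big(\frac{\beta_\theta}{8A\ln S}\Big)^{A-1}\bigg].$$

Combining this with Theorem 3.3 gives the answer to our question.

**Corollary 4.5 (The price of certification).** *Fix $\gamma$. For $A=2$, uniformly in $\theta$,*
$$\mathsf T=\widetilde\Theta\big(H\,[\kappa_\theta\varepsilon^{-2}+S(2\theta-1)_+]\big).$$
*For any fixed $A$, $\theta$ and $\varepsilon$, we have $\mathsf T=\widetilde\Theta(H)$ if $\theta\le1/A$, and $\mathsf T=\widetilde\Theta(SH)$ if $\theta>1/A$.*

**Separation.** Take the lock with $A=2$ and $\theta\le3/4$. Give each stage the label that the uniform policy is most likely to trigger. That policy then passes the lock with probability at most $2^{-N}$. Every benchmark of level at most $1/2$ is therefore at least $2^NL$. For fixed $\gamma$ and $\varepsilon$, Algorithm 1 uses $\widetilde O(NL)$ transitions.

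## 5 PROOF SKETCH

### 5.1 Hiding the control in a random set

By the Markov chain tree theorem, $\nu$ is a mixture of stationary distributions of chains that use $P_1$ on a sparse set $\sigma$. We view $\sigma$ as an observation of a hidden state $s$, about which it carries at most $\ln S$ nats. We then add decoys to $\sigma$, one state at a time, so that the result is exactly a product-random set. The decoys destroy almost all the information about $s$. Conditioning the mixture on this set therefore barely changes the mass of any given state.

### 5.2 Learning the sparse control

An optimistic planner repeatedly aims at unfinished targets and at options with few samples. Its value function depends on its data, which causes errors of both signs. Planning on random halves bounds the *sum* over options of the worst overfitting by $\widetilde O(M)$. A holdout finds the options at which the planner is too pessimistic and raises their bonuses. Once the sentinels are served, so are half of the lacking states outside $R$, because coverage is determined by only $A|R|+1$ counts.

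## 6 DISCUSSION

The certified hitting cost is attainable up to logarithms exactly up to the level of the uniform policy, and beyond it only at a price. Two questions remain. For fixed $A\ge3$, the start-up overhead lies between $S\beta_\theta^{A-1}$ and $S\beta_\theta$, up to logarithms, and we do not know the correct exponent. We also do not know the minimax rate when $H$ is close to $S$, because the lock needs slow exits.

## APPENDIX

Appendix A proves the sparsification theorem. Appendices B and C build the collector. Appendix D combines them into the upper bound, and Appendix E proves the lower bounds.

## A PROOF OF THEOREM 3.1

If $t=0$, or if the lower bound on $p$ equals $1$, take $t_x=t$. Otherwise put
$$b:=\Gamma t,\qquad q:=32b\,\alpha^{-2}\ln S,\qquad k:=\lceil6\alpha^{-1}\ln(S/\delta)\rceil.$$
Then $kq\le p$, $b\le q<1$ and $b\le1/2$.

**Step 1: A hidden root.** For a stochastic matrix $P$, let $Z_s(P)$ be the sum, over spanning trees directed toward $s$, of the product of the entries on the tree's edges. The tree theorem (Anantharam & Tsoucas, 1989) states that $Z(P)P=Z(P)$, with $Z(P)>0$ when $P$ is irreducible. In particular, $\nu\propto Z(P_t)$.

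For $\sigma\in\{0,1\}^S$, let $P^\sigma$ take row $x$ from $P_{\sigma_x}$. Let $\mathrm{Ber}_t$ be the product Bernoulli law. A tree uses at most one entry from each row, so
$$\mathbb P_s(\sigma):=\mathrm{Ber}_t(\sigma)\,Z_s(P^\sigma)/Z_s(P_t)$$
is a probability distribution. Put $\mathbb P:=S^{-1}\sum_s\mathbb P_s$. Then $\mathrm{KL}(\mathbb P_s\|\mathbb P)\le\ln S$.

Switching $\sigma_x$ from $0$ to $1$ multiplies $Z_s$ by at most $\Gamma$. Given all other coordinates, the event $\sigma_x=1$ therefore has $\mathbb P_s$-probability at most $\Gamma t/(\Gamma t+1-t)\le b$. Order the states. By averaging,
$$\lambda^s_x:=\mathbb P_s(\sigma_x=1\mid\sigma_{<x})\le b,\qquad\lambda_x:=\mathbb P(\sigma_x=1\mid\sigma_{<x})\le b.$$

**Step 2: Decoys.** Given $\sigma$, form a set $R'$ by independent choices. Include $x$ surely if $\sigma_x=1$, and with probability $(q-\lambda_x)/(1-\lambda_x)$ otherwise. Let $\mathbb Q_s$ and $\mathbb Q$ be the laws of $R'$ under $\mathbb P_s$ and $\mathbb P$.

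Condition on $\sigma_{<x}$ and on the earlier choices. Under $\mathbb P$, the state $x$ is included with probability $q$, so $\mathbb Q=\mathrm{Ber}_q$. Under $\mathbb P_s$, it is included with probability
$$q_x^s:=q+\frac{1-q}{1-\lambda_x}(\lambda^s_x-\lambda_x).$$

**Step 3: Little information survives.** The binary divergence satisfies
$$\frac{(u-v)^2}{2\max\{u,v\}}\le\mathrm{kl}(u,v)\le\frac{(u-v)^2}{v(1-v)}.$$
Since $1-\lambda_x\ge\max\{1-q,1/2\}$, it follows that
$$\mathrm{kl}(q^s_x,q)\le\frac2q(\lambda_x^s-\lambda_x)^2\le\frac{4b}q\,\mathrm{kl}(\lambda_x^s,\lambda_x).$$
The chain rule and convexity give
$$\mathrm{KL}(\mathbb Q_s\|\mathbb Q)\le\sum_x\mathbb E_s\,\mathrm{kl}(q_x^s,q)\le\frac{4b}q\,\mathrm{KL}(\mathbb P_s\|\mathbb P)\le\frac{\alpha^2}8.$$
Let $\ell_s:=\mathbb Q_s(R')/\mathbb Q(R')$. By Pinsker's inequality, $\mathbb E_{\mathbb Q}(1-\ell_s)_+=\mathbb E_{\mathbb Q}(\ell_s-1)_+\le\alpha/4$.

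**Step 4: Back to stationary distributions.** Neither the rule in Step 2 nor the ratio $\nu(s)/Z_s(P_t)$ depends on $s$. The vector $(\nu(s)\ell_s)_s$ is therefore a nonnegative combination of the vectors $Z(P^\sigma)$ with $\sigma$ supported in $R'$. Its total mass $\bar\ell$ is positive, because $\sum_s\ell_s=S$. Its normalization $\nu_{R'}$ is thus a convex combination of stationary distributions of such $P^\sigma$. Moreover,
$$\mathbb E_{\mathbb Q}\Big(1-\frac{\nu_{R'}(s)}{\nu(s)}\Big)_+\le\mathbb E_{\mathbb Q}(1-\ell_s)_++\mathbb E_{\mathbb Q}(\bar\ell-1)_+\le\frac\alpha2.$$

Since $kq\le p$, we can couple $R$ to contain $k$ independent sets with law $\mathbb Q$. Let $\nu'$ be the average of their vectors $\nu_{R'}$. By the Chernoff bound, $\nu'\ge(1-\alpha)\nu$ everywhere, except with probability $Se^{-k\alpha/6}\le\delta$.

Write $\nu'=\sum_\sigma c_\sigma\nu_\sigma$, where $\nu_\sigma P^\sigma=\nu_\sigma$ and each $\sigma$ is supported in $R$. The weights $t_x:=\sum_\sigma c_\sigma\nu_\sigma(x)\sigma_x/\nu'(x)$ make $\nu'$ stationary. ∎

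## B PLANNING ON RANDOM HALVES

**Lemma B.1.** *Let $X=(X_z^0,X_z^1)_{z\in\mathcal Z}$ be finitely many independent variables, with $X^0_z$ and $X_z^1$ equal in law. For $b\in\{0,1\}^{\mathcal Z}$, put $X^b:=(X_z^{b_z})_z$. Let each function $f_{z,\omega}\ge0$ have mean at most $1$ over coordinate $z$, for all values of the other coordinates.*

*Let $(\omega_k,b_k)_{k\le K}$ be random. Suppose that each $b_k$ is uniform and independent of $(X,\omega_k)$, and that $(\omega_k)_k$ lies in a fixed set of $W$ sequences. Then, with probability at least $0.98$,*
$$\sum_z\max_k\ln\big(1+f_{z,\omega_k}(X^{b_k})\big)=O\big((|\mathcal Z|+\ln W)\ln(2K|\mathcal Z|)\big).$$

*Proof.* Put $\alpha:=1/(100K|\mathcal Z|)$ and $\rho:=1/(2\ln(1/\alpha))$. For a sequence $w$, let $f_{z,w}:=K^{-1}\sum_kf_{z,w_k}$. For an index or sequence $\omega$, let $q_{z,\omega}(X)$ be the largest $q$ such that $\ln(1+f_{z,\omega}(X^b))\ge q$ for at least an $\alpha$ fraction of all $b$.

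By a union bound, with probability at least $0.99$ the realized sequence $w$ satisfies
$$\ln(1+f_{z,\omega_k}(X^{b_k}))\le q_{z,\omega_k}\le q_{z,w}+\ln K\qquad\text{for all }z,k.$$
By Markov's inequality, it remains to bound $\mathbb E\max_w\sum_zq_{z,w}$.

Let $U\subseteq\mathcal Z$ be a product-random set of density $\rho$, and let $c\in\{0,1\}^{\mathcal Z}$ be uniform. For $z\in U$, let $g_{z,w}$ be the average of $f_{z,w}(X^b)$ over the $b$ that agree with $c$ on $U\setminus\{z\}$ and have $b_z=1-c_z$.

Fix $U$ and $c$. Among the variables $(X_y^{1-c_y})_{y\in U}$, the quantity $g_{z,w}$ depends only on the one with $y=z$. Given all other variables, the $g_{z,w}$ for $z\in U$ are therefore independent with means at most $1$. Hence $\mathbb E\prod_{z\in U}(1+g_{z,w})\le2^{|U|}$, and
$$\mathbb E\max_w\sum_{z\in U}\ln(1+g_{z,w})\le\ln W+|\mathcal Z|.\tag{2}$$

Now fix $X,z,w$. Let $E$ be the set of $b$ with $\ln(1+f_{z,w}(X^b))\ge q_{z,w}$. For some bit $v$, the set $E$ has density $\alpha'\ge\alpha$ in the half-cube $\{b_z=v\}$. Condition on $z\in U$ and $c_z=1-v$, an event of probability $\rho/2$. Let $Y$ be the density of $E$ in the subcube that defines $g_{z,w}$.

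Then $\mathbb EY=\alpha'$. Also, $\mathbb EY^2$ is the probability that two $\rho$-correlated uniform points of the half-cube both lie in $E$. The small-set expansion theorem (O'Donnell, 2014, §9.5) bounds this probability by $\alpha'^{\,2/(1+\rho)}$, which is at most $e\alpha'^2$. By the Paley–Zygmund inequality, $Y\ge\alpha/2$ with probability at least $1/(4e)$. Since $1+g_{z,w}\ge Ye^{q_{z,w}}$,
$$\mathbb E_{U,c}\big[\mathbf 1\{z\in U\}\ln(1+g_{z,w})\big]\ge\frac\rho{8e}\Big(q_{z,w}-\ln\frac2\alpha\Big).$$
Sum over $z$, maximize over $w$, take the expectation over $X$, and apply (2). ∎

## C PROOF OF PROPOSITION 3.2

**Conventions.** Costs play no role here. Put $\iota:=\lceil C_0\ln2B\rceil$, $K:=M\iota^6$ and $L:=3B/M$, so that $T=B\iota^7$. For large $C_0$, the ratio $\ln T/\iota$ is arbitrarily small, uniformly in $B$. We use this to absorb constants. An event is *negligible* if its probability tends to zero as $C_0\to\infty$, uniformly in the input.

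After each transition, a clock rings independently with probability $1/L$. A *move* of option $i$ plays $i$ and then follows $\pi_0$ until the clock rings or a node is reached. Its outcome is $\dagger$ if the clock rang, and the node otherwise. Let $\Lambda_i$ be the law of the outcome and $\operatorname{Var}_i$ the variance under it. Functions on nodes are extended by $0$ at $\dagger$.

By (H1), from any state, any given node can be reached before a ring with probability at least $1-B/(ML)=2/3$.

For $n$ independent outcomes of $i$ with empirical law $\hat\Lambda$, define
$$\operatorname{dev}(f):=n\big(|\hat\Lambda f-\Lambda_if|-\operatorname{Var}_i(f)/32\big).$$
If $f$ is fixed and takes values in an interval of length $2$, the bound $e^u\le1+u+u^2$ for $|u|\le1$ gives
$$\mathbb E\,e^{\operatorname{dev}(f)/32}\le2.\tag{3}$$

Let $Z_k\in[0,1]$ be adapted, with conditional means $\bar Z_k$. The processes $\exp\sum(Z_k-2\bar Z_k)$ and $\exp\sum(\bar Z_k/2-Z_k)$ are supermartingales. So each of
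$$\textstyle\sum Z_k\le2\sum\bar Z_k+\lambda,\qquad\sum\bar Z_k\le2\sum Z_k+2\lambda\tag{4}$$
holds for all prefixes with probability at least $1-e^{-\lambda}$.

### C.1 The procedure

A *planner* runs episodes and learns from their outcomes. Let $N_{k,i}$ be the number of moves of $i$ in its episode $k$. Before each episode, let $n_i$ be the largest power of two $n\le T$ such that the past episodes satisfy
$$\textstyle\sum_k\min\{N_{k,i},n\}\ge\iota n.$$
If there is no such $n$, put $n_i:=0$.

Split the outcomes of $i$ into consecutive blocks of sizes $1,1,2,2,4,4,\dots$. Both blocks of size $n_i$ are complete, because $\iota\ge4$. A fresh fair coin selects one of them, with empirical law $\hat\Lambda_i$. Given bonus levels $y_i\ge\iota^2$ and rewards $r_i\ge0$, define
$$\mathcal TV(x):=\max_{i\text{ at }x}\big\lceil\hat\Lambda_iV+y_i/n_i+r_i\big\rceil_T.$$
Here $\lceil\cdot\rceil_T$ rounds up to a multiple of $1/T$ and caps at $1$. The term is $1$ if $n_i=0$.

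The operator is monotone, so $\mathcal T^l\mathbf 1$ decreases to a fixed point $V$. This fixed point dominates every $[0,1]$-valued $V'$ with $V'\le\mathcal TV'$. The episode plays maximizing options, with a fixed tie rule, until the clock rings.

Collect uses two planners.

**The navigator** has $y_i=\iota^2$ and $r_i=0$. To *return to $x_0$*, we repeat the following until the chain is at $x_0$: follow $\pi_0$ to a node, and run a navigator episode, which is *cut* on arrival at $x_0$. The navigator never plays an option at $x_0$, so it always has $V(x_0)=1$.

**The main planner** starts with $y_i=\iota^2$, and its episodes are the pilots. Let $G$ be the set of targets that pilots have played fewer than $m$ times. Set $r_i:=\mathbf 1\{i\in G\}M/(m|G|)$. While $G\ne\varnothing$, a round proceeds as follows.

1. Compute $V$ and its maximizing options.
2. For each $i$ with $n_i\ge1$, let $\check\Lambda_i$ be the empirical law of the first $n_i$ outcomes of $i$ in replays. Abort if there are fewer. With $\psi(u):=u-u^2/8$, option $i$ *fails* if
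$$\check\Lambda_i\,\psi(V-\hat\Lambda_iV)>y_i/(2n_i).$$
In that case, double $y_i$ for later rounds.
3. Return to $x_0$ and run a pilot. Return to $x_0$ again and run a *replay*, an independent episode with the same options. Replay outcomes are used only in step 2.

Collect also aborts when either planner has run $K$ episodes, and at time $T$.

We analyze the process without the time limit. It has at most $3K$ episodes, each of mean length at most $L$. It has at most $3K+1$ walks to a node, each of mean length at most $L/3$ by (H1). Its mean duration is thus at most $15B\iota^6$, and exceeding $T$ is negligible.

The outcomes of pilots, replays and navigator episodes are read from independent i.i.d. stacks, one of each kind per option. A failure requires $y_i<2T$, so each option fails at most $\log_2T$ times.

### C.2 Overfitting and progress

Fix one planner. Let $V_k$ be its $k$th function and $x_k$ the start of its $k$th episode. Let $Y_{k,i}$ be the positive part of $\operatorname{dev}(V_k)$ on the selected block of $i$, or $0$ if $n_i=0$. Put $Y_i:=\max_kY_{k,i}$.

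**Lemma C.1 (Overfitting).** *With probability at least $0.98$, $\sum_iY_i\le M\iota^3$.*

*Proof.* For a node $x$ and $v\in\{0,1/T,\dots,1\}$, let $V^{x,v}$ be the greatest fixed point of the operator obtained from $\mathcal T$ by freezing coordinate $x$ at $v$. It does not depend on the blocks of options at $x$.

We claim that $V^{x,v}=V$ for $v=V(x)$. First, $V$ is a fixed point of the frozen operator, so $V\le V^{x,v}$. Then $V^{x,v}(x)=\mathcal TV(x)\le\mathcal TV^{x,v}(x)$. Hence $V^{x,v}\le\mathcal TV^{x,v}$, and so $V^{x,v}\le V$.

Apply Lemma B.1 with indices $z=(i,n)$, where $X_z^0,X_z^1$ are the two blocks of size $n$ of option $i$. The profile is $\omega=(n_i,y_i,r_i)_i$, and $b_k$ consists of the coins. For an option $i$ at $x$, take
$$f_{z,\omega}:=\frac1{2(T+1)}\sum_v\exp\big(\operatorname{dev}(V^{x,v})/32\big),$$
with the deviation computed on the selected block of index $z$. The mean condition follows from (3). If the planner stops early, pad the sequence with its last profile and fresh coins.

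Each of $n_i$, $y_i$ and $\mathbf 1\{i\in G\}$ moves monotonically along a fixed ladder of at most $\log_2(4T)$ steps. Hence $W\le(K+1)^{3M\log_2(4T)}$. By the claim, $Y_{k,i}\le32\ln(2T+2)+32\ln(1+f_{(i,n_i),\omega_k})$. Lemma B.1 now gives $\sum_iY_i=O(M\ln^3T)$. ∎

**Lemma C.2 (Progress).** *Outside a negligible event, with $y_i$ denoting the final bonus levels,*
$$\sum_kV_k(x_k)^2\le6\Big[\#\{\text{cut episodes}\}+\sum_{k,i}\min\{1,2r_{k,i}N_{k,i}\}+\iota^2\sum_i(Y_i+y_i)+\iota\Big].$$

*Proof.* Let $i$ be the maximizing option at $x$ in episode $k$. If $n_i\ge1$, then
$$V(x)\le\Lambda_iV+\operatorname{Var}_i(V)/32+(Y_{k,i}+y_i+1)/n_i+r_i.$$
For $u,v\in[0,1]$ we have $u^2-v^2\le2(u-v)_+$. Also, $\Lambda_i(V^2)=(\Lambda_iV)^2+\operatorname{Var}_i(V)$. Therefore
$$V(x)^2\le\Lambda_i(V^2)+c_{k,i},\qquad c_{k,i}:=\min\{1,\;2(Y_{k,i}+y_i+1)/n_i+2r_i\}.$$
If $n_i=0$, the same inequality holds with $c_{k,i}:=1$.

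Along the episode, $V^2$ plus the accumulated charges $c_{k,i}$ is thus a submartingale. Stop it when the episode ends or the charges reach $1$. Its final value is at most $3Z_k$, where
$$\textstyle Z_k:=\min\{1,\;\mathbf 1\{\text{cut}\}+\sum_iN_{k,i}c_{k,i}\}.$$
So $V_k(x_k)^2\le3\bar Z_k$, and (4) gives $\sum_kV_k(x_k)^2\le6(\sum_kZ_k+\iota)$.

It remains to sum the charges other than rewards. At most $\iota$ episodes use $i$ while $n_i=0$. Now consider the episodes with $n_i=n\ge1$. Outside a negligible event there are at most $T$ moves, so $2n\le T$. Maximality of $n$ before the last of these episodes then gives $\sum_k\min\{1,N_{k,i}/(2n)\}\le\iota+1$.

These episodes therefore contribute at most $4(Y_i+y_i+1)(\iota+1)$ through option $i$. Summing over the $O(\ln T)$ values of $n$ gives at most $\iota^2(Y_i+y_i)$. ∎

### C.3 Optimism

**Lemma C.3 (Tests).** *Outside a negligible event, step 2 never aborts, and in every round:*

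- *if $i$ passes its test, then $(\Lambda_i-\hat\Lambda_i)V\le\operatorname{Var}_i(V)/4+y_i/n_i$;*
- *if $i$ fails, then $y_i<4Y_i$.*

*Consequently the final levels satisfy $y_i\le\iota^2+8Y_i$.*

*Proof.* Fix $i$ and $n$. The variable $\min\{N_{k,i}/n,1\}$ has the same conditional mean in a pilot and in its replay. Apply (4) with $\lambda=\iota/10$. Whenever the pilot sum is at least $\iota$, the replay sum is at least $\iota/8\ge1$, so the replays contain $n$ outcomes. A union bound over $i$ and $n$ proves the first claim.

The sequence of plans, tests and pilot outcomes is a function of the coins, the pilot stacks and the replay stacks, since all pilots start at $x_0$. Aborts only truncate this sequence. Fix all these variables except the replay stack of $i$. This stack affects the sequence only through the set of rounds in which $i$ fails, and there are at most $(K+1)^{\log_2T}$ such sets.

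Every test of $i$ thus belongs to a family of size $\exp(O(\ln^2T))$ that is independent of its replay stack. By (3) and a union bound, all tests have $\operatorname{dev}\le\iota^2/4\le y_i/4$ outside a negligible event.

Put $D:=(\Lambda_i-\hat\Lambda_i)V$ and $\sigma^2:=\operatorname{Var}_i(V)$. The test function has mean $D-(D^2+\sigma^2)/8$. Its variance is at most $2\sigma^2$, because $\psi$ is $5/4$-Lipschitz on $[-1,1]$. So its empirical mean is within $\sigma^2/16+y_i/(4n_i)$ of its mean.

If $i$ passes and $D\ge0$, then $\frac78D\le\frac3{16}\sigma^2+\frac{3y_i}{4n_i}$, which gives the first item. If $i$ fails, then $D>\sigma^2/16+y_i/(4n_i)$. Comparing with $D\le\sigma^2/32+Y_i/n_i$ gives the second. ∎

**Lemma C.4 (Optimism).** *Outside a negligible event, the navigator always has $V\ge4/9$ at every node, and the main planner has $V(x_0)\ge1/2$ in every round without a failure.*

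*Proof.* *Navigator.* Let $v(x)\ge2/3$ be the largest probability of reaching $x_0$ from $x$ before a ring. Then $v(x_0)=1$, and $v(x)=\max_{i\text{ at }x}\Lambda_iv$ at the other nodes. By (3), $\operatorname{dev}(v^2)\le\iota$ on all blocks outside a negligible event. Since $\operatorname{Var}_i(v^2)\le4\operatorname{Var}_i(v)$,
$$\hat\Lambda_i(v^2)+y_i/n_i\ge\Lambda_i(v^2)-\operatorname{Var}_i(v)\ge(\Lambda_iv)^2.$$
Hence $v^2\le\mathcal T(v^2)$, and so $V\ge v^2$.

*Main planner.* Let $\phi(u):=u-u^2/4$, whose slope on $[0,1]$ lies in $[1/2,1]$. Put $\Phi:=\phi(V)\in[0,3/4]$. Then $\Lambda_i\Phi=\phi(\Lambda_iV)-\operatorname{Var}_i(V)/4$.

Suppose $V(x)<1$. Lemma C.3 gives $V(x)\ge\Lambda_iV-\operatorname{Var}_i(V)/4+r_i$ for every $i$ at $x$. Since $\operatorname{Var}_i(V)\le\Lambda_iV$, the slope bounds apply and yield
$$\Phi(x)\ge\Lambda_i\Phi+r_i/2.\tag{5}$$
If $V(x)=1$, then $\Phi(x)\ge\Lambda_i\Phi$ trivially. So $\Phi$ is a supermartingale along the moves of every admissible policy.

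Assume that $V<1$ at all nodes. Extend $\Phi$ to the other states as its expected value at the next node or ring under $\pi_0$. Off the nodes, $\Phi$ equals $1-1/L$ times its one-step expectation. Likewise, $\Lambda_i\Phi$ is $1-1/L$ times the one-step expectation under $i$. Averaging these identities and (5) over the flow of (H2) gives
$$\frac{\mu(\Phi)}L\ge\frac12\sum_i\mu(i)r_i\ge\frac M{2B}=\frac3{2L},$$
which contradicts $\Phi\le3/4$.

So some node has $V=1$. It can be reached from $x_0$ before a ring with probability at least $2/3$. Therefore $V(x_0)\ge\Phi(x_0)\ge\frac23\cdot\frac34=\frac12$. ∎

*Proof of Proposition 3.2.* For large $C_0$, with probability at least $0.9$, the duration is below $T$ and Lemmas C.1–C.4 hold for both planners. Work on this event.

Order the targets by the time at which they leave $G$, placing those that never leave last. The $l$th target from the end has $|G|\ge l$ while it belongs to $G$. It contributes at most $1+2M/l$ to the reward sum in Lemma C.2, so that sum is at most $M\iota$.

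Lemmas C.1–C.3 now give $\sum_kV_k(x_0)^2=O(M\iota^5)$ for the main planner. At most $M\log_2T$ rounds contain a failure. By Lemma C.4, there are therefore $O(M\iota^5)$ pilots.

It follows that the navigator is cut $O(M\iota^5)$ times. Lemmas C.1, C.2 and C.4 then bound its number of episodes by $O(M\iota^5)$. Neither planner reaches $K=M\iota^6$, so the procedure ends with $G=\varnothing$. ∎

## D PROOF OF THEOREM 3.3

Fix a phase $j$, and condition on a past in which all removed states store $a^*(s)$. Put
$$h:=\max_{s\in\mathcal U}H_\theta(s)\ge1,\qquad\eta:=\frac{(A\theta-1)_+}{A-1},\qquad\pi:=(1-\eta)\pi_0+\eta\pi^*.$$
Then $\pi\in\Pi_\theta$ and $\eta\le\theta$. By (F1) and Kac's formula, the stationary distribution of $\pi$ has $\nu(s)\ge1/(2h)$ on $\mathcal U$.

**Step 1: Full runs.** The policy $\pi^*$ is admissible and reaches each node within mean time $h$. The flow of $\pi$ gives each pair in $\mathcal U\times\mathcal A$ frequency at least $(1-\theta)/(2Ah)$.

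There is a second useful flow. The policy that plays $a$ at $s\in\mathcal U$ and follows $\pi^*$ elsewhere returns to $s$ within mean time $2h$. Averaging the flows of these policies gives each pair frequency at least $1/(2SAh)$.

So (H1) and (H2) hold once $B\ge Ah\max\{S,2\kappa_\theta m\}$. Each full run then empties $F$ with probability at least $0.9$.

**Step 2: A good control set.** Let $p_\theta:=2^{11}A\eta\ln S\ln(200S^3)$, and suppose $p_\theta\le1/2$. Take the smallest density $p\ge p_\theta$ in the grid. Then $pS\le1+2p_\theta S=\widetilde O(1+S\beta_\theta)$.

Apply Theorem 3.1 to $P_0:=P_{\pi_0}$ and $P_1:=P_{\pi^*}\le AP_0$, with $t=\eta$, $\alpha=1/2$ and failure probability $1/(200S^2)$. The two matrices agree outside $\mathcal U$, so the resulting chain comes from an admissible policy. Its flow gives each state of $\mathcal U$ mass at least $1/(4h)$.

For $y\in\mathcal U$ and $x\ne y$, apply the theorem again. This time, replace row $y$ of both matrices by the point mass at $x$, and restrict to the states reachable from $y$. The restricted $P_0$ is irreducible, because every state leads to $y$. Under the modified $\pi$-chain, $y$ has stationary mass $1/(1+\mathbb E^\pi_x\tau_y)\ge1/(2h)$. The sparsified chain gives it mass at least $1/(4h)$. By Kac's formula, some admissible policy therefore has $\mathbb E_x\tau_y\le4h$.

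There are at most $S^2$ applications in total. Call $R$ *good* if all of them succeed and $|R|\le200pS$. This has probability at least $0.99$. For good $R$, (H1) and (H2) hold for every choice of sentinels once $B\ge4h\max\{M,8Am\}$. Since $M=O((A|R|+1)\ln T)$, a budget $B=\widetilde O(Ah(m+S\beta_\theta))$ suffices.

**Step 3: From sentinels to all states.** Take such a budget, and fix a good $R$ and the set $F$ at the start of the run. Cut the pilots at visits to $R\cup\{x_0\}$. Between these visits the actions follow $\pi_0$, and the clock rate does not depend on the sentinels. The pieces can therefore be read from i.i.d. stacks of paths, one for each option at $R\cup\{x_0\}$, drawn independently of the sentinels.

For a vector $\mathbf n$ of stack depths in $\{0,\dots,T\}$, let $C(\mathbf n)$ be the set of states of $F\setminus R$ at which the corresponding prefixes take at least $8Am$ actions. Consider the event that some $C(\mathbf n)$ contains all sentinels but less than half of $F\setminus R$. Its probability is at most $(T+1)^{A|R|+1}2^{-d}\le2^{-7}$.

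By Proposition 3.2, with probability at least $0.89$, at least half of $F\setminus R$ therefore receives $8Am$ uniformly random actions. Among the first $8Am$ such actions at a state, some action occurs fewer than $m$ times with probability at most $Ae^{-3m}\le0.01$.

Since $p\le1/2$, we have $\mathbb E[|F\setminus R|\,\mathbf 1\{R\text{ good}\}]\ge0.49|F|$. One run thus removes from $F$, in expectation, at least $(0.89\cdot0.245-0.01)|F|\ge|F|/5$ states.

**Step 4: Length of a phase.** If $p_\theta>1/2$, then $\beta_\theta=\Omega(\ln^{-2}(2S))$, and we use Step 1. Otherwise we use Steps 2 and 3. In both cases, the prescribed repetitions at the first sufficient budget empty $F$, except with probability $\delta/(2(J+1))$. Summing over the smaller budgets, the phase takes
$$\widetilde O\big(Ah\,(\kappa_\theta m_j+S\beta_\theta)\big)\tag{6}$$
steps.

**Step 5: Estimation.** Segments follow $\pi^*$ outside $\mathcal U$. For a segment from $(s,a)$, the variable $\sum_{t<\ell}\gamma^tC_t+\gamma^\ell V^*(s')$ therefore has conditional mean $Q^*(s,a)$. It lies in $[0,(1-\gamma)^{-1}]$. By the Azuma–Hoeffding inequality, all the averages are accurate to $(1-\gamma)u_j$, except with probability $\delta/(2(J+1))$.

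The empirical operator is a $\gamma$-contraction, because $\ell\ge1$. Hence $|\hat Q-Q^*|\le u_j$ on $\mathcal U\times\mathcal A$. Every removed state thus stores its unique optimal action, which continues the induction. Every state with $\Delta(s)>4u_j$ is removed. At the end, all stored actions have advantage at most $2u_J\le(1-\gamma)\varepsilon$, so the output is $\varepsilon$-optimal.

**Summation.** During phase $j$, each $s\in\mathcal U$ has $\max\{(1-\gamma)\varepsilon,\Delta(s)\}\le8u_j$. Hence $hu_j^{-2}\le64\,\mathcal I_\infty(H_\theta;(1-\gamma)\varepsilon)$. Substitute this and $h\le\bar H_\theta$ into (6), and sum over the $J+1$ phases. The total failure probability is at most $\delta$. ∎

## E LOWER BOUND PROOFS

*Proof of Lemma 4.3.* Call the stretch from leaving $o$ until returning to it a *pass*. We check two properties for every $\pi\in\Pi_\theta$:

- from any state, $o$ is reached within mean time $L$;
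- a pass visits any given state with probability at least $1/4$.

They imply that all mean hitting times are at most $L+4\cdot2L=9L$. So $\pi^*$ is irreducible, and (F1) gives $\bar H_\theta\le36L+2\le H$.

*The lock.* The mean time to reach $o$ is at most $NS^7+1\le L$.

Consider a stage with label $j$. Replace its exits by reshuffles, so that reshuffles occur at rate $\xi\le S^{-5}$. This chain regenerates at each former exit, and the exit rate is constant. Its stationary law is therefore the law of the state from which the stage is exited.

Let $p_l$ be the stationary probability that $w_j=l$. Balancing the flow between $\{w_j\le l\}$ and $\{w_j>l\}$ gives
$$(1-\xi)\,\theta\,p_{l+1}\le(1-\xi)\frac{1-\theta}{A-1}\,p_l+\xi.$$
Thus $p_{l+1}\le\varrho p_l+2A\xi$, where $\varrho:=\frac{1-\theta}{\theta(A-1)}\le1-\beta_\theta/2$. Since $An\le g\le S$, we get
$$p_l\le\varrho^n+2Al\xi\le3S^{-3}\qquad\text{for }n\le l\le An.$$

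A largest pile holds at least $n$ tokens. So the stage sends the chain to $o$ with probability at most $3S^{-2}$, and a pass clears all stages with probability at least $1-3/S\ge1/2$. Once a stage is entered, a reshuffle selects a given state of it before the exit with probability at least $1/2$, because $S^{-6}/g\ge S^{-7}$. This proves the second property.

*The cluster.* We first identify $\pi^*$, using the gain $U:=\frac1{2(1-\gamma)}-V$. In the null instance, always playing action $1$ gives gain $0$ in the cluster, and every other action has gain $-\gamma\zeta$. So action $1$ is optimal, with gap $\gamma\zeta$.

In the alternative $(x,a)$, consider the policy that plays $a$ at $x$ and action $1$ elsewhere. Let $\bar U\ge0$ be its average gain over the cluster, and put $u:=\gamma^2U(o)\le\gamma\bar U$. Then $U(x)=u+\gamma\zeta$. Action $1$ has gain $U':=u/k+(1-1/k)\gamma\bar U\ge u$ at every cluster state, and all remaining actions have gain $u-\gamma\zeta$. Moreover,
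$$U(x)-U'\ge\frac{\gamma\zeta}k+\Big(1-\frac1k\Big)\big(U(x)-\bar U\big)=\frac{\gamma\zeta}k+\Big(1-\frac1k\Big)^2\big(U(x)-U'\big).$$
Hence $U(x)-U'\ge\gamma\zeta/2\ge3\varepsilon$. The policy admits no improving action, so it is optimal, and $\Delta(x)\ge3\varepsilon$.

Every policy reaches $o$ within mean time $k+1\le L$. Under a certified policy, all cluster states except at most one play action $1$ with probability at least $\theta\ge1-1/k$. Each uniform draw of a cluster state is therefore followed by an exit with probability at most $1-(1-1/k)^3\le3/k$. The draw equals a given state with probability $1/k$. So a pass visits that state with probability at least $1/4$. It also visits each of $y^\pm$ with probability at least $1/2-\zeta\ge1/4$. ∎

*Proof of Theorem 4.4.* Let an algorithm succeed with $T$ transitions. Under every instance, the expected number of departures from $o$ is at most $T/L$.

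*First term.* A pass through the cluster contains at most one play of an action other than $1$. So some pair $(x,a)$ with $a\ne1$ has expected count at most $T/(Lk(A-1))$ in the null instance. One play of this pair contributes divergence $2\zeta\ln\frac{1+2\zeta}{1-2\zeta}\le16\zeta^2$ between the null instance and the alternative $(x,a)$.

By (F2), a successful output puts mass at least $2/3$ at $x$ on action $1$ in the null instance, and on action $a$ in the alternative. The two laws of the history are therefore at total variation distance at least $1/3$. Pinsker's inequality and the chain rule give
$$\frac29\le\frac{16\zeta^2\,T}{Lk(A-1)}.$$
Since $k\ge\kappa_\theta/2$, we obtain $T=\Omega(HA\kappa_\theta\varepsilon^{-2})$.

*Second term.* We may assume $\theta>1/A$. Then $g\le(8A\ln S/\beta_\theta)^{A-1}$, so it suffices to show $T=\Omega(HS/(Ag))$. If $N=0$, then $S/g\le2$ and the first term already gives this. Otherwise $N\ge S/(3g)$.

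Draw the labels and the free action of the lock independently and uniformly. Without visiting $x$, the algorithm succeeds with conditional probability at most $1/2$. It must therefore visit $x$ with probability at least $1/3$.

Let $E$ be the number of stages exited at least once, so that $\mathbb EE\ge N/3$. Before the first exit from a stage, the history is independent of its label. That exit thus leads to $o$ with conditional probability exactly $1/A$. Each such return ends a different pass, so $\mathbb EE/A\le T/L$. Therefore $T\ge NL/(3A)=\Omega(HS/(Ag))$.

The larger of the two bounds is at least half their sum. ∎
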